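# Exact Learning under Static Weight Errors: A Precision Barrier for Linear Controllers and Two Ways Around It

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable Finite-State Transducers (DFSTs) are linear recurrent controllers with argmax readouts. Papazov, D'Angelo and Flammarion (2026) train them on traces of five expert agents and prove that discrete controllers extracted from them are exact. Exactness of the trained networks rests on stability assumptions. We determine how far this last step can go in exact real arithmetic. For each of the five experts and every hidden dimension $d$, the exact weights form a null set. In any cube of radius $\sigma\le1$ around weights bounded by 1, the fraction of DFSTs that follow the addition expert on two explicit $n$-digit inputs is $O(d^8\log n/(\sigma n))$. For binary addition and fixed $d\ge10$, the resulting precision requirement is tight up to the logarithm. Among finite-state targets, a set of weights of positive measure can realize precisely those described by a finite window and one sign. Changing the traces removes the barrier. A teacher can announce its state at logarithmic cost. Alternatively, a self-correcting input code of polylogarithmic length, which never depends on the state, lets a whole cube of weights track any given finite-state transducer forever, with one output read per code block.

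## 1 Introduction

Training returns approximate numbers, while an algorithm must be right on every input. A theory of differentiable exact learning has to reconcile these two facts.

Papazov et al. (2026) make substantial progress. Their DFSTs learn from policy-trajectory observations (PTOs), which show an expert's reads, writes and motions but hide its state. The trained models add 5000-digit numbers, and the discrete controllers extracted from them are provably correct. Two assumptions, graph stability and bounded leakage, carry the proofs back to the networks. The natural next step would be to prove these assumptions, or to train until the network itself becomes exact.

We show that, in real arithmetic, this step fails for almost all weights. We allow the controller any dimension and any internal representation. Its only handicap is a small error in its weights, drawn once and then frozen.

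**A Silent Bit.** The addition expert picks up a digit and carries it across a long run of blanks. Nothing it does along the run reveals the digit. A linear recurrence can preserve such a bit only if two modes of the blank matrix stay comparable. An error of size $\sigma$ separates these modes, and the bit disappears after roughly $1/\sigma$ steps.

**Repeated Errors.** Frozen errors also have a useful feature: every occurrence of a symbol commits the same one. A suitably chosen word can therefore cancel errors that its designer does not know.

**Main Contributions.** All results assume exact real arithmetic.

1. **A Precision Barrier.** Exact DFSTs form a null set for all five experts. We give a quantitative bound that is uniform over bounded unperturbed weights and polynomial in the dimension. For binary addition in fixed dimension $d\ge10$, it is tight up to a logarithm.

2. **A Characterization.** A finite-state target admits a positive-measure set of exact DFSTs if and only if it has *signed-window form*. For Softmax DFSTs the sign disappears, and the characterization covers arbitrary targets.

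3. **A Threshold Theorem.** Given a finite-state transducer, we encode its $t$-th input symbol by a word of length polylogarithmic in $t$ that does not depend on the state. Every DFST in a fixed cube then gives the right output at the start of every block. We also give a simpler remedy in which a grid agent reveals its state.

**Remark.** The certificates for the extracted controllers are unaffected. We also make no claim about the released checkpoints under floating-point execution. Our results say that an exactness proof for such a network must use its rounding or an exceptional choice of weights.

**Paper Organization.** Section 2 fixes notation, and Sections 3–5 state the results. Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet with blank $\lambda$, and let $\mathcal M$ be a finite set of motions. Both have at least two elements.

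**Definition 2.1 (DFST).** A DFST of dimension $d$ has weights $\theta=(A,B,C,h_0)$, where $h_0\in\mathbb R^d$ and, for each $x\in\Sigma$,
$$A[x]\in\mathbb R^{d\times d},\qquad B[x]\in\mathbb R^{|\Sigma|\times d},\qquad C[x]\in\mathbb R^{|\mathcal M|\times d}.$$
For $u=x_1\cdots x_t$, put $A[u]=A[x_t]\cdots A[x_1]$ and $h(u)=A[u]h_0$. On reading $x$ after $u$, the controller scores writes by $B[x]h(u)$ and motions by $C[x]h(u)$. In a *Softmax DFST*, $h_0$ and all columns are softmax images of finite logits.

**Definition 2.2 (Target).** A *target* is a prefix-closed set of nonempty words, called *traces*, with an action $\alpha(u)\in\Sigma\times\mathcal M$ for each trace $u$. A target is *finite-state* if a partial finite-state transducer is defined on exactly its traces and outputs its actions.

An expert grid agent defines a target whose traces are the prefixes of its observation sequences on valid inputs. Finite-state targets include transducers on all strings and the finite phase protocols used in the certificates of Papazov et al.

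A DFST *follows* a trace if the prescribed write and motion have maximal scores at every step. It is *exact* if it follows all traces. Our negative results thus break ties in the controller's favor. Our positive results produce unique maximizers.

**Static Errors.** Write $\mathrm{Cube}(\theta^*,\sigma)=\{\theta:\|\theta-\theta^*\|_\infty\le\sigma\}$. Multiplying the weights by a positive number changes no decision. When $\|\theta^*\|_\infty=1$, we may therefore read $\sigma$ as a relative precision.

## 3 The Precision Barrier

**Definition 3.1 (Silent Bit).** An $(n,r)$-*silent bit* is a pair of traces $u_0z^nv$ and $u_1z^nv$, with $z\in\Sigma$, such that:

1. all $2n$ steps in the two displayed runs have the same action;
2. $1\le|v|\le r$, and the two traces end with different actions;
3. each $u_i$ ends with a symbol other than $z$ that occurs at most $r$ times in $u_i$.

The prefixes $u_i$ may be arbitrarily long.

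**Theorem 3.2 (Precision Barrier).** There is an absolute constant $C_0$ with the following property. Fix an $(n,r)$-silent bit with $n\ge2$, any dimension $d$, weights $\|\theta^*\|_\infty\le1$, and $0<\sigma\le1$. A uniformly random $\theta\in\mathrm{Cube}(\theta^*,\sigma)$ follows both traces with probability at most
$$C_0\,\frac{d^8\,r\log n}{\sigma n}.$$

The center $\theta^*$ may have Jordan blocks, repeated eigenvalues, or any other structure designed to resist errors.

**Proposition 3.3 (Silent Bits of the Experts).** The binary and decimal addition and multiplication experts of Papazov et al. have $(n,5)$-silent bits on operands of at most $n$ digits, for every $n\ge2$. Their universal expert has an $(n,5)$-silent bit on $n$-state machines whenever $n\ge3$ is a power of 3.

For addition, the two inputs are $0+0^{n-1}1$ and $0+1^{n-1}0$.

**Corollary 3.4 (Exactness Has Measure Zero).** For each of the five experts and every $d$, the exact DFSTs form a Lebesgue-null set.

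*Proof.* Take $\theta^*=0$ and $\sigma=1$, let $n\to\infty$, and use scale invariance. ∎

Any training procedure whose output has a density is therefore almost surely inexact. Graph stability together with a correct extracted controller implies exactness, so this combination also holds only on a null set.

**Theorem 3.5 (Tightness).** There are a constant $c>0$ and a 10-dimensional DFST $\theta^*$ with weights in $\{0,1\}$ such that every $\theta\in\mathrm{Cube}(\theta^*,c/n)$ follows the binary addition expert on all operands of at most $n$ digits.

Padding with zeros extends this to every fixed $d\ge10$, with $c$ depending on $d$. The largest tolerable error for $n$-digit addition thus lies between orders $1/n$ and $(\log n)/n$. In particular, it is governed by the operand length, although the trace has order $n^2$ steps.

## 4 Which Targets Survive Weight Errors

Let $[u]_k$ denote the last $k$ symbols of $u$, or all of $u$ if $|u|<k$.

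**Definition 4.1 (Signed Window).** A target has *signed-window form* if there are $k\ge1$ and maps $\chi:\Sigma^{\le k}\to\{\pm1\}$ and $\alpha_+,\alpha_-:\Sigma^{\le k}\to\Sigma\times\mathcal M$ such that:

1. $\alpha_+(w)$ and $\alpha_-(w)$ differ in both write and motion, for every $w$;
2. every trace $u$ satisfies $\alpha(u)=\alpha_{s(u)}([u]_k)$, where $s(u)$ is the product of $\chi([u']_k)$ over the nonempty prefixes $u'$ of $u$.

It has *window form* if one can take $\chi\equiv1$.

**Theorem 4.2 (Characterization).**

(a) For a finite-state target, the following are equivalent:

- the exact DFSTs have positive measure in some dimension;
- they have nonempty interior in some dimension;
- the target has signed-window form.

(b) For an arbitrary target, the same equivalence holds for Softmax DFSTs, with measure and interior taken in the logits, and with window form in place of signed-window form.

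Parity survives if both the write and the motion display it. Outputting the number of ones modulo 3 does not. More generally, each action of a signed-window target reveals its sign, given the window. The next action is then a function of finitely many recent observations and the previous action. **A finite-state target that tolerates weight errors keeps nothing hidden from a bounded stretch of its PTO.**

The proof of (b) shows that a Softmax DFST with a uniform positive readout margin forces window form. Proposition 3.3 rules out window form for the five experts. Bounded leakage implies a uniform margin. Hence, in real arithmetic, it fails for *every* choice of finite logits whose argmax controller matches one of these experts.

## 5 Changing the Traces

The barrier concerns the expert's traces, so a different expert for the same task can avoid it.

**Proposition 5.1 (Announcing Teachers).** Let $T$ be a grid agent with $|Q|\ge2$ states, no teleportation, and an alphabet containing $\lambda,0,1$. Some grid agent over the same alphabet simulates each step of $T$ in $O(\log|Q|)$ steps and has window form with $k=O(\log|Q|)$. Nonempty open sets of DFSTs and of Softmax DFSTs are exact for it.

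This teacher gives its state away. The next theorem keeps the state hidden, and instead rewrites each input symbol without regard to the symbols before it.

**Theorem 5.2 (Self-Correcting Inputs).** Let $T$ be a finite-state transducer with states $Q$ and input alphabet $\Sigma$. There exist an alphabet $\Sigma'\supseteq\Sigma$, a DFST $\theta^*$ over $\Sigma'$ of dimension $\max(|Q|,3)$, a radius $\sigma>0$, and words $\mathrm{enc}_t(x)\in(\Sigma')^+$ such that:

1. $\mathrm{enc}_t(x)$ begins with $x$ and has length $O(\log^{c}(t+2))$, with constants depending on $T$;
2. for every $\theta\in\mathrm{Cube}(\theta^*,\sigma)$, every input $x_1x_2\cdots$ and every $t$, the controller $\theta$ reading $\mathrm{enc}_1(x_1)\,\mathrm{enc}_2(x_2)\cdots$ outputs the $t$-th action of $T$ on the first symbol of the $t$-th block.

Outputs at the other positions are unconstrained, and the code is supplied externally. One code works for all weights in the cube, with no feedback from the controller.

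The dependence on $t$ is necessary. For a code that does not depend on $t$, the proof of Theorem 4.2(a) applies with $A[\mathrm{enc}(x)]$ in place of $A[x]$ and forces signed-window form.

## 6 Conclusion

For the five experts studied, extraction does essential work: it produces an exact object from weights that are generically inexact in real arithmetic. More precise weights buy proportionally longer binary additions, up to a logarithm. To obtain exactness on an open set of weights, one must change the traces. We leave open the optimal dependence on $d$, the DFST characterization for targets that are not finite-state, and the effect of rounding during execution.

---

## Appendix A. Related Work

**Linear State Tracking.** Papazov et al. (2026) introduce the experts and assumptions studied here. They observe that their real-arithmetic Softmax construction has shrinking margins; Theorem 4.2(b) shows that this is unavoidable outside window form. Grazzi et al. (2025) show that negative eigenvalues let linear recurrences compute parity, which is the mechanism behind our sign.

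The closest negative result is due to Chung, Choi and Kim (2026). They prove that an affine map fixing all state representations acts as the identity on their differences. Assuming a nonzero average drift, they estimate a failure time inversely proportional to that drift. Theorem 3.2 proves a bound of this type without assuming a drift or fixed representations. Theorem 4.2 identifies all the finite-state exceptions.

**Noisy Automata.** Rabin (1963) proves that automata with positive stochastic matrices and an isolated cut-point accept only finite-window (definite) languages. Our Softmax result is his argument plus convexity. Maass and Sontag (1999) obtain definite languages under fresh noise at each step. Dankowiakowski and Ronca (2025) prove limitations of linear recurrences under a notion of robustness that tolerates state perturbations. Our controllers suffer only a frozen error, and Theorem 5.2 exploits that difference.

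**Spectral Tools.** That nonnegative linear recurrences need a positive dominant root is classical; see Bell and Gerhold (2007). Banks et al. (2020) bound distances between eigenvalues of randomly perturbed real matrices. We need a gap between moduli that is linear in $\sigma$, and prove it directly.

**Error Cancellation.** Averaging errors over a group, and iterating, comes from dynamical decoupling (Viola, Knill and Lloyd, 1999; Khodjasteh and Lidar, 2005). The closest construction is due to Bouland and Giurgică-Tiron (2021). They cancel first-order errors in products of imperfect Pauli gates that equal the identity, inside a compiler that knows its gates. We use their idea of averaging with imperfect gates. Our substitution recovers every generator to unlimited precision, up to a common basis change, without knowing the errors. Step 3 of its proof is a rigidity computation in the style of Weil (1964), carried out over a ring.

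## Appendix B. Proof of the Precision Barrier

Vector and matrix norms in this appendix are Euclidean and operator norms.

### B.1 Three Lemmas

For a polynomial $p$ on $\mathbb R^D$, let $\|p\|=\max_{[-1,1]^D}|p|$. We use the Remez inequality of Brudnyi and Ganzburg (1973). If $p$ has degree $k$, $V\subset\mathbb R^D$ is a convex body, and $E\subseteq V$ has positive measure, then
$$\sup_V|p|\le(4D|V|/|E|)^k\sup_E|p|.$$

**Lemma B.1.** Let $p$ be homogeneous of degree $k\ge1$, and let $X$ be uniform in a cube of radius $\sigma$. With probability at least $1-\delta$,
$$|p(X)|\ge(\delta\sigma/8D)^k\|p\|.$$

*Proof.* Let $X^*$ be the center, and let $Y\in[-1,1]^D$ attain $\|p\|$. The polynomial $s\mapsto p(X^*+s\sigma Y)$ has leading coefficient $\sigma^kp(Y)$. By Chebyshev's bound, the supremum of $|p|$ on the cube is at least $(\sigma/2)^k\|p\|$. If the claimed inequality failed on a fraction greater than $\delta$ of the cube, the Remez inequality would make this supremum smaller. ∎

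For a real $d\times d$ matrix $M$ with eigenvalues $\mu_1,\dots,\mu_d$, consider
$$\det M\cdot\prod(\mu_a\mu_b-\mu_c\mu_e),$$
where the product runs over ordered pairs of distinct multisets $\{a,b\}\ne\{c,e\}$. By symmetry this is a polynomial in the entries of $M$. It is nonzero at a diagonal matrix of distinct primes. Let $\Omega$ be the open set of full measure where it is nonzero.

A matrix in $\Omega$ is invertible, has simple eigenvalues, and has two eigenvalues of equal modulus only when they are conjugate. Let $\rho$ be its spectral radius, and let $\mu$ be the eigenvalue with $|\mu|=\rho$ and $\operatorname{Im}\mu\ge0$. Write $P_\nu$ for the spectral projector of an eigenvalue $\nu$.

**Lemma B.2 (Modulus Gap).** Let $M$ be uniform in a cube of radius $\sigma$ contained in $[-2,2]^{d\times d}$, and let $0<\gamma<1$. With probability at least $1-11d^7\gamma/\sigma$:

- every eigenvalue other than $\mu,\bar\mu$ has modulus at most $e^{-\gamma}\rho$;
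- $\mu$ is real or $\sin(\arg\mu)\ge\gamma$.

*Proof.* We use two smooth functions on open subsets of $\Omega$. The first is $f_1=\log(\rho/|\nu|)$, where $\nu$ has the largest modulus below $\rho$, when such a $\nu$ exists. The second is $f_2=\arg\mu\in(0,\pi)$, when $\mu$ is not real.

*Their gradients are large.* A simple eigenvalue satisfies $\mathrm d\log\nu=\operatorname{tr}(P_\nu\,\mathrm dM)/\nu$. Hence $\mathrm df_i=\operatorname{tr}(G_i\,\mathrm dM)$, with
$$G_1=\tfrac12\Big(\tfrac{P_\mu}{\mu}+\tfrac{P_{\bar\mu}}{\bar\mu}-\tfrac{P_\nu}{\nu}-\tfrac{P_{\bar\nu}}{\bar\nu}\Big),\qquad G_2=\tfrac1{2\mathrm i}\Big(\tfrac{P_\mu}{\mu}-\tfrac{P_{\bar\mu}}{\bar\mu}\Big).$$
Each $G_i$ has an eigenvalue of modulus at least $1/(2\rho)\ge1/(4d)$. Therefore $\sum_{a,b}|\partial_{ab}f_i|\ge1/(4d)$.

*They take few values repeatedly.* Vary one entry $t$ of $M$ along a line that meets $\Omega$. If $f_1=s$, then $t$ is a root of
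$$\det(M\otimes M\otimes I\otimes I-\zeta\,I\otimes I\otimes M\otimes M)\quad\text{at }\zeta=e^{2s}.$$
If $f_2=s$, then $t$ is a root of $\det(M\otimes I-\zeta\,I\otimes M)$ at $\zeta=e^{2\mathrm is}$. Neither polynomial in $(t,\zeta)$ vanishes identically, as $\zeta=0$ shows. So, apart from finitely many values, $f_1$ takes each value at most $N_1=2d^4$ times on the line, and $f_2$ at most $N_2=d^2$ times.

For a Borel set $J$, the one-dimensional change-of-variables formula now gives
$$\Pr(f_i\in J)\le4d\sum_{a,b}\mathbb E\big[\mathbf 1_{f_i\in J}\,|\partial_{ab}f_i|\big]\le\frac{4d^3N_i|J|}{2\sigma}.$$
The two bad sets $J$ have lengths $\gamma$ and at most $\pi\gamma$. Their probabilities sum to at most $(4+2\pi)d^7\gamma/\sigma$. ∎

**Lemma B.3.** If $\sin\vartheta\ge\gamma>0$, then any $L\ge6/\gamma$ consecutive integers include a $t$ with $\cos(t\vartheta+\beta)<-1/20$.

*Proof.* Put $c_t=\cos(t\vartheta+\beta)$. Summing geometric series gives $|\sum c_t|\le2/\gamma$ and $\sum c_t^2\ge L/2-1/(2\gamma)$. If every $c_t\ge-1/20$, then $c_t^2\le1/20+19c_t/20$. This forces $9L/20\le5/(2\gamma)$, a contradiction. ∎

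### B.2 Proof of Theorem 3.2

Put $M=A[z]$ and $y_i=h(u_i)$, and write $v=v'x$.

Let $\varphi$ be the row of $C[z]$ for the motion used in the runs, minus another row. The final actions differ in one readout. Let $\psi_0$ be the difference of the two corresponding rows of $B[x]$ or $C[x]$, and put $\psi=\psi_0A[v']$. Following both traces requires
$$\varphi M^ty_i\ge0\quad(0\le t<n,\ i=0,1),\qquad \psi M^ny_0\ge0\ge\psi M^ny_1.\tag{1}$$

Fix $\delta\in(0,1)$ and set
$$\gamma=\frac{\delta\sigma}{11d^7},\qquad K=dr\log\frac{2dr}{\delta\sigma}.$$
All implied constants below are absolute. Every transition matrix has norm at most $2d$. Almost surely all of them lie in $\Omega$ and $h_0\ne0$.

**Step 1: One mode dominates.** With probability at least $1-\delta$, the conclusions of Lemma B.2 hold for $M$. With probability at least $1-\delta$, Lemma B.1 gives
$$|\det A[a]|\ge(\delta\sigma/8d^2r)^d$$
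for $a=z$ and for each symbol $a$ of $v'$. Then $\rho\ge\delta\sigma/(8d^2r)$, and the least singular value of $A[v']$ is at least $e^{-O(K)}$.

Let $\Pi=P_\mu$ if $\mu$ is real, and $\Pi=P_\mu+P_{\bar\mu}$ otherwise. The circle $|\zeta|=e^{-\gamma/2}\rho$ stays at distance at least $\rho\gamma/4$ from the spectrum. On this circle,
$$\|(\zeta-M)^{-1}\|\le\frac{\|\zeta-M\|^{d-1}}{|\det(\zeta-M)|}\le e^{O(K)}.$$
Cauchy's formula yields
$$\|M^t(I-\Pi)\|\le e^{O(K)}\rho^te^{-\gamma t/2}.\tag{2}$$

**Step 2: The readouts see this mode.** Write $P_\mu=\xi\ell/(\ell\xi)$, with unit right and left eigenvectors $\xi$ and $\ell$, taken real if $\mu$ is real. They depend only on $M$.

Condition on the transition matrices. Apply Lemma B.1 to the linear forms obtained by pairing $\varphi$ with the larger of the real and imaginary parts of $\xi$, and $\psi_0$ with the larger part of $A[v']\xi$. Outside a further probability $2\delta$,
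$$|\varphi\xi|\ge e^{-O(K)},\qquad|\psi\xi|\ge e^{-O(K)}.$$

**Step 3: Both prefixes excite this mode.** Fix $i$, and let $X$ be the matrix of the last symbol of $u_i$. Condition on all other weights, which fixes $\ell$. For some $k\le r$,
$$y_i=XN_1X\cdots N_{k-1}Xg,$$
where the matrices $N_j$ and the vector $g$ are fixed and nonzero. With $S=\|g\|\prod_j\|N_j\|$, we have $\|y_i\|\le(2d)^kS$.

Let $\ell'$ be a real or imaginary part of $\ell$ with norm at least $1/2$. The polynomial $p(X)=\ell'y_i$ is homogeneous of degree $k$. For $a,b\in[-1,1]^d$,
$$p(ab^\top)=(\ell'a)(b^\top N_1a)\cdots(b^\top N_{k-1}a)(b^\top g).$$
Apply Lemma B.1 on $[-1,1]^{2d}$ to each of these $k+1$ factors, with failure probability $1/(k+2)$. At some point all of its lower bounds hold together, so
$$\|p\|\ge\tfrac12\,\big(16d(k+2)\big)^{-2(k+1)}S.$$
Now apply Lemma B.1 to $p$ itself. With probability at least $1-\delta$,
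$$|\ell y_i|\ge e^{-O(K)}\|y_i\|>0.$$

**Step 4: The contradiction.** Outside total probability $6\delta$, all these bounds hold. For $f\in\{\varphi,\psi\}$, we have $\|f\|\le e^{O(K)}$ and
$$|fP_\mu y_i|\ge|f\xi|\,|\ell y_i|\ge e^{-O(K)}\|y_i\|.$$
By (2), there is an integer $t_0=O(K/\gamma)$ such that
$$|fM^ty_i-fM^t\Pi y_i|\le\tfrac1{10}\rho^t|fP_\mu y_i|\qquad(t\ge t_0).\tag{3}$$
Suppose $n\ge t_0+\lceil6/\gamma\rceil$.

If $\mu$ is not real, then $\varphi M^t\Pi y_0=2\rho^t|\varphi P_\mu y_0|\cos(t\arg\mu+\beta)$ for some $\beta$. Lemma B.3 and (3) give a $t<n$ with $\varphi M^ty_0<0$, contradicting (1).

If $\mu$ is real, then by (3) the number $fM^ty_i$ is nonzero and has the sign of $\mu^t(f\xi)(\ell y_i)/(\ell\xi)$. The first condition in (1), at $t=t_0$, forces $\ell y_0$ and $\ell y_1$ to have the same sign. Then $\psi M^ny_0$ and $\psi M^ny_1$ have the same nonzero sign, again contradicting (1).

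The success probability is therefore at most $6\delta$ whenever $n\ge C_1K/\gamma$, for an absolute $C_1$. Take $\delta=C_2d^8r\log n/(\sigma n)$ with $C_2$ large. If $\delta\ge1$, there is nothing to prove. Otherwise $d,r\le n$ and $\delta\sigma\ge1/n$, so $K\le4dr\log n$. The required inequality $n\ge C_1K/\gamma$ follows. ∎

### B.3 Proof of Proposition 3.3

We read the traces from the expert transition tables and protocols of Papazov et al.

**Addition.** For $\beta\in\{0,1\}$, let $b=(1-\beta)^{n-1}\beta$. In either radix, the observations on input $0+b$ begin
$$\underbrace{0\,{+}\,0\,\lambda\,0\,{+}\,b\,\lambda\,\beta}_{u_\beta}\ \ \lambda^n\ \ \underbrace{\lambda\,{+}\,0}_{v}.$$
The action throughout the run is $(\lambda,\mathtt L)$, and the last step writes $\beta$. The symbol $\beta$ occurs at most five times in $u_\beta$.

**Multiplication.** In either radix, the inputs $1\times0^n$ and $1^n\times0$ give the traces
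$$(1\,{\times})\ 0^n\ \lambda\qquad\text{and}\qquad(1^n\,{\times}\,0\,\lambda\,0\,{\times}\,0\,{\times}\,1^n\,\lambda)\ 0^n\ \lambda.$$
Both runs have action $(0,\mathtt R)$. The final motions are $\mathtt L$ and $\mathtt U$. The last symbols of the prefixes occur once and twice, respectively.

**Universal Simulation.** Take tape input $0$ and a machine with $n=3^\kappa$ states whose first transition enters a state with leading trit $\tau\in\{\mathtt R,\mathtt S\}$. The observations begin
$$(0\,X\,\lambda\,0\,\lambda\,\mathtt L^\kappa\,0\,\tau\,X)\ \mathtt L^n\ \mathtt R.$$
The run descends through the $3\cdot3^{\kappa-1}$ table rows whose source code starts with $\mathtt L$, always with action $(\mathtt L,\mathtt D)$. On the final symbol, the expert jumps to $Y$ if $\tau=\mathtt R$ and moves down if $\tau=\mathtt S$. The symbol $X$ occurs twice in each prefix. ∎

## Appendix C. Resets and Tightness

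**Lemma C.1 (Resets).** Let $\theta^*$ have weights in $\{0,\pm1\}$, with $h_0^*$ a basis vector and at most one nonzero entry in each column of each $A^*[x]$. Suppose $\theta^*$ follows a trace with margin at least 1. Suppose also that the trace splits into segments of length at most $L$, and that $A^*[w]$ has at most one nonzero row for every segment $w$ except possibly the last. Then every $\theta\in\mathrm{Cube}(\theta^*,1/(40dL))$ follows the trace with unique maximizers.

*Proof.* Use $\ell_1$ norms. For $|w|\le L$,
$$\|A[w]-A^*[w]\|\le(1+1/(40L))^L-1\le1/20.$$
The margin ensures that $h^*(u)$ is a signed basis vector before each step.

We claim that, at the start of each segment, $h(u)$ is a positive multiple of $h^*(u)+e$ with $\|e\|\le0.1$. This holds initially. After a prefix $w$ of the segment, the rescaled state is
$$A^*[w](h^*(u)+e)+e',\qquad\|e'\|\le0.055.$$
It is within $0.155$ of $h^*(uw)$. Each score is thus within $0.2$ of its ideal value, so the actions are correct.

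At the end of a nonfinal segment, $A^*[w]$ has a single nonzero row. The first term is then $h^*(uw)$ times a number at least $0.9$. The new error is at most $0.055/0.9<0.1$, which proves the claim. ∎

**Proof of Theorem 3.5.** The nonhalting states of the binary addition expert have the following successors. A dash denotes halting.

| Read | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\lambda$ | – | 8 | 3 | – | 4 | 5 | 7 | 7 | 2 | 9 |
| $+$ | 1 | – | 2 | 9 | 4 | 5 | – | 1 | – | 9 |
| $0$ | 0 | 1 | 2 | 4 | 7 | 7 | 7 | – | 2 | – |
| $1$ | 0 | 1 | 2 | 5 | 7 | 6 | 6 | – | 2 | – |

Let $\theta^*$ be the one-hot encoding of this table, with zero columns for dashes and with the expert's one-hot outputs.

Whenever the expert picks up a digit $\beta$, it reads $x\beta\lambda\beta\lambda\lambda$ for some $x\in\{+,0,1\}$. Run this word from all ten states. After $x$, state 3 is impossible. After each of the next five symbols, the surviving states lie in
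$$\{0,1,2,6,7\},\quad\{3,7,8\},\quad\{2,4+\beta\},\quad\{3,4+\beta\},\quad\{4+\beta\}.$$
The word's matrix therefore has one nonzero row.

Cut the trace after each pickup word. The initial scan, each round and the final cleanup take $O(n)$ steps. Lemma C.1 applies with $L=O(n)$. ∎

## Appendix D. Proof of the Characterization

### D.1 Sufficiency

Suppose the target has signed-window form. Take basis vectors $e_w$ for $w\in\Sigma^{\le k}$, and start at the empty word. With $w'=[wx]_k$, define
$$A^*[x]e_w=\chi(w')e_{w'},\qquad B^*[x]e_w=\chi(w')(\mathbf 1_{+}-\mathbf 1_{-}),$$
where $\mathbf 1_\pm$ is the one-hot write of $\alpha_\pm(w')$. Define $C^*$ likewise from the motions.

Then $h^*(u)=s(u)e_{[u]_k}$, and every action is correct with margin at least 1. Each word of length $k$ has a matrix with one nonzero row. Lemma C.1 gives a cube of exact DFSTs.

For window form, omit $\mathbf 1_-$. The weights $\theta^*$ are now stochastic, so the cube contains the image of a nonempty open set of logits.

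### D.2 Necessity for DFSTs

Suppose the exact weights have positive measure. We can choose an exact $\theta$ with two generic properties.

- **(G1)** $A[w]\in\Omega$ for every nonempty word $w$.
- **(G2)** $\varphi A[v]P_\nu A[u]h_0\ne0$ for all words $u,v$, every spectral projector $P_\nu$ of such an $A[w]$, and every difference $\varphi$ of two distinct rows of one readout matrix.

Each condition in (G1) excludes the zeros of a polynomial. That polynomial is nonzero when all $A[x]$ equal one diagonal matrix of distinct primes. Given (G1), each condition in (G2) excludes the zeros of a nonzero bilinear form in $(\varphi,h_0)$. There are countably many conditions, so they hold almost everywhere.

**Pumping a Window.** Let the partial transducer have states $Q$, and put $k_0=(|Q|+1)^{|Q|}$. Any word $z$ of length $k_0$ has two prefixes that induce the same partial map on $Q$. Fix a corresponding factorization $z=z_1wz_2$ with $w$ nonempty.

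If $uzvx$ is a trace, with $x\in\Sigma$, then so is $uz_1w^tz_2vx$ for every $t$, and it has the same final action. Let $\varphi$ be the correct row minus any other row, in either readout at $x$. Exactness gives
$$\varphi A[z_2v]\,A[w]^t\,A[uz_1]h_0\ge0\qquad\text{for all }t.\tag{4}$$
By (G2), the dominant eigenvalue $\mu$ of $A[w]$ contributes to this sequence. A negative $\mu$ would make its sign alternate, and a nonreal $\mu$ would contradict Lemma B.3. So $\mu>0$.

Fix a real eigenvector $\xi$ for $\mu$, depending only on $z$, and put $y_z=A[z_2]\xi$. Let $\epsilon(u,z)$ be the sign of the nonzero coefficient of $\xi$ in $P_\mu A[uz_1]h_0$. Divide (4) by $\mu^t$ and let $t\to\infty$. Using (G2), we obtain:

$(\ast)$ *The action at the end of any trace $uzvx$ is the one decoded at $x$ from $\epsilon(u,z)A[v]y_z$.*

By (G2), these decodings have no ties. Changing the sign exchanges the largest and smallest scores, so it changes both the write and the motion.

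**Tracking the Sign.** Define $\alpha_\pm(zx)$ by decoding $\pm y_z$ at $x$. For a trace $p=uzx$, put $s(p)=\epsilon(u,z)$. Then $(\ast)$, with $v$ empty, gives $\alpha(p)=\alpha_{s(p)}(zx)$.

Now let $px'$ be a trace. By $(\ast)$ with $v=x$, its action depends only on $zxx'$ and $s(p)$, and different signs give different actions. That action and $zxx'$ in turn determine $s(px')$. For fixed $zxx'$, the map $s(p)\mapsto s(px')$ is therefore well defined and injective on the signs that occur. Any such map is multiplication by a sign, which we call $\chi(zxx')$.

Take $k=k_0+2$, and let $\alpha_\pm$ on windows of length $k$ use their last $k_0+1$ symbols. For traces $p$ with $|p|\le k_0$, set $\chi(p)=1$ and $\alpha_+(p)=\alpha(p)$. For traces with $|p|=k_0+1$, set $\chi(p)=s(p)$. Fill in the unused values consistently with condition 1 of Definition 4.1. This is a signed-window form.

### D.3 Necessity for Softmax DFSTs

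A set of logits of positive measure gives a set of stochastic parameters of positive measure. For fixed $(A,h_0)$, the exact readouts $(B,C)$ form a convex set. By Fubini's theorem, one such set has positive measure, and hence an interior point.

At this point we can move a fixed mass $\eta>0$ from any readout row to any other, in all columns, and remain exact. Hidden states are probability vectors, so every prescribed action has margin at least $2\eta$.

Let $a>0$ be the least entry of $A$. Each $A[x]$ contracts $\ell_1$ distances between probability vectors by the factor $1-a$. If $u$ and $u'$ share their last $k$ symbols, then $\|h(u)-h(u')\|_1\le2(1-a)^k$. For large $k$ this is below the margin, so traces $ux$ and $u'x$ have the same action. The target has window form. ∎

## Appendix E. Changing the Traces

### E.1 Proof of Proposition 5.1

For a state $q$, let $g_1\cdots g_m$ be $0\lambda^40$ followed by a fixed-length binary code of $q$. Choose $m=O(\log|Q|)$ even.

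To simulate one step, the new agent alternates between the current cell, which holds $x$, and its right neighbor, which holds $y$. It remembers $x$ and $y$, and successively writes $g_1,\dots,g_m,x,y$. This restores both cells and the head position. It then performs the action of $T$. The observations in this block are
$$x\,y\,g_1\cdots g_m\,x.$$

Only three uncontrolled symbols separate consecutive copies of $g$, so $\lambda^4$ occurs only as a marker. A window of $2(m+3)$ observations is either the whole trace or contains the previous block. In the latter case, the marker locates the current position within its block. The previous block determines the current state of $T$, and the current block supplies $x$ and $y$. The window thus determines the action, and Appendix D.1 applies. ∎

### E.2 Proof of Theorem 5.2

Add dummy states so that $d=|Q|\ge3$, and put $m=d!$ and $\mathcal O=\mathbb Z[1/m]$. Let $W$ be the group of signed permutation matrices. With $E_{ij}$ the matrix units, put
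$$V_{ij}=I+E_{ij},\qquad\Delta=\operatorname{diag}(m,1,\dots,1).$$

Form $\Sigma'$ by adding to $\Sigma$ one symbol for each matrix in $W\cup\{V_{12}^{\pm1},\Delta^{\pm1}\}$. For a new symbol $a$, let $A^*[a]$ be its matrix. For $x\in\Sigma$, let $A^*[x]=I$, and let $B^*[x]$ and $C^*[x]$ be the one-hot output tables of $T$. Let $h_0^*$ encode the initial state. The matrices $A^*[w]$ form a group $\Lambda$, which contains every $V_{ij}$.

Up to a positive scalar, a matrix near $A^*[a]$ equals $A^*[a](I+F_a)$ with $F_a$ small and of trace zero. For a word $w$, up to a positive scalar,
$$A[w]=A^*[w]\big(I+c_w(F)+O(\|F\|^2)\big),\qquad c_{uv}=c_u+A^*[u]^{-1}c_vA^*[u].\tag{5}$$
Let $\mathfrak g$ be the module of trace-zero matrices over $\mathcal O$. Each $c_w$ is an $\mathcal O$-linear map $\mathfrak g^{\Sigma'}\to\mathfrak g$, which extends to real errors.

Call $\omega$ a *loop* if $A^*[\omega]=I$, and let $\mathcal E=\{c_\omega:\omega\text{ a loop}\}$. By (5), $\mathcal E$ is closed under addition. Our goal is to append a loop to each symbol so that its first-order error becomes a change of basis.

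**Step 1: Loop errors can be negated and conjugated.** Given a loop $\omega$, append a loop $\omega'$ so that every $g\in W$ equals $A^*[u]$ for some prefix $u$ of $\omega\omega'$. Write $\omega\omega'=uv$. By (5), the cyclic shift $vu$ is a loop with error $g\,c_{\omega\omega'}\,g^{-1}$.

These errors sum to zero over $g\in W$, since only scalar matrices commute with $W$. The term for $g=I$ is $c_\omega+c_{\omega'}$, so $-c_\omega\in\mathcal E$. Thus $\mathcal E$ is a group.

If $A^*[u]=g\in\Lambda$ and $A^*[\bar u]=g^{-1}$, then $c_{u\omega\bar u}-c_{u\bar u}=g^{-1}c_\omega g$. So $\mathcal E$ is invariant under conjugation by $\Lambda$.

**Step 2: Loop errors can be transformed linearly.** For any matrix $X$,
$$V_{12}XV_{12}^{-1}+V_{12}^{-1}XV_{12}-2X=-2\operatorname{tr}(E_{12}X)\,E_{12}.$$
Also $\Delta^{-j}E_{12}\Delta^j=m^{-j}E_{12}$, and $m$ is even. Hence $\mathcal E$ is closed under every map $X\mapsto b\operatorname{tr}(YX)\,Y'$, where $b\in\mathcal O$ and $Y,Y'$ are $\Lambda$-conjugates of $E_{12}$.

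These conjugates span $\mathfrak g$: they include all $E_{ij}$ with $i\ne j$, and
$$V_{21}E_{12}V_{21}^{-1}=E_{12}-E_{21}+E_{22}-E_{11}.$$
The trace pairing on $\mathfrak g$ is perfect because $d$ is invertible in $\mathcal O$. So $\mathcal E$ is closed under all $\mathcal O$-linear endomorphisms of $\mathfrak g$.

Write $\operatorname{Hom}(\mathfrak g^{\Sigma'},\mathfrak g)=\mathfrak g\otimes\mathcal N$, where $\mathcal N$ is the module of linear forms on $\mathfrak g^{\Sigma'}$. Since $\mathfrak g$ is free, it follows that $\mathcal E=\mathfrak g\otimes\mathcal N'$ for a submodule $\mathcal N'$. Put $N=\mathcal N/\mathcal N'$.

**Step 3: Modulo loop errors, only a change of basis remains.** Work over the ring $\mathcal O\oplus N$, with $N^2=0$. The expression $A^*[w](I+c_w)$ is multiplicative and equals $I$ on loops. It therefore defines a homomorphism $g\mapsto\hat g$ on $\Lambda$.

The order $|W|=2^dd!$ is invertible in $\mathcal O$. Put
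$$I+Z=|W|^{-1}\sum_{g\in W}\hat g\,g^{-1},$$
so that $Z$ has trace zero and $\hat g(I+Z)=(I+Z)g$ on $W$. After conjugating by $I+Z$, we may assume $\hat g=g$ on $W$. We show that then $\hat g=g$ on all of $\Lambda$.

Write $\hat V_{12}=V_{12}+Y$. This matrix commutes with the sign change of each coordinate $j\ge3$. So $Y$ consists of a leading $2\times2$ block and further diagonal entries.

For $S=\operatorname{diag}(-1,1,\dots,1)$, we have $(SV_{12})^2=I$. Hence $SV_{12}SY+SYSV_{12}=0$. This equation gives $Y_{jj}=0$ for $j\ge3$, as well as $Y_{22}=Y_{11}$ and $Y_{21}=2Y_{11}$. Conjugating by permutations, we find $a,b\in N$ such that
$$\hat V_{ij}=I+(1+b)E_{ij}+a(E_{ii}+E_{jj})+2aE_{ji}.$$

The matrices $V_{12}$ and $V_{13}$ commute. The $(2,3)$ entry of $\hat V_{12}\hat V_{13}-\hat V_{13}\hat V_{12}$ is $2a$, so $a=0$. The relation $V_{12}V_{23}V_{12}^{-1}V_{23}^{-1}=V_{13}$ then gives $(1+b)^2=1+b$, so $b=0$.

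Finally, $\hat\Delta$ commutes with all sign changes. Thus $\hat\Delta=\Delta(I+\operatorname{diag}(\tau_1,\dots,\tau_d))$, with $\sum_j\tau_j=0$. The relations $\Delta V_{1j}\Delta^{-1}=V_{1j}^m$ give $\tau_j=\tau_1$ for all $j$. Since $d$ is invertible, every $\tau_j$ is zero.

Undo the conjugation, and lift $Z$ to a linear map $\mathfrak g^{\Sigma'}\to\mathfrak g$. For each symbol $a$, with $g=A^*[a]$, we have shown
$$c_a-(g^{-1}Zg-Z)\in\mathcal E.$$
By Step 1 and (5), there is a loop $\omega_a$ such that the word $\Phi(a)=a\omega_a$ satisfies
$$c_{\Phi(a)}=g^{-1}Zg-Z.\tag{6}$$

**Step 4: Substitution squares the error.** From here on, constants may depend on $T$. For real errors $F$ and $G=I+Z(F)$, equations (5) and (6) give, up to a positive scalar,
$$G^{-1}A[\Phi(a)]G=A^*[a]+O(\|F\|^2),\qquad\|G-I\|=O(\|F\|).$$

Extend $\Phi$ to words by substitution, and iterate. For $\sigma$ small enough, the errors satisfy $\varepsilon_0=O(\sigma)$ and $\varepsilon_{j+1}=O(\varepsilon_j^2)$, so $\varepsilon_j=O(\sigma2^{-2^j})$. The accumulated basis changes converge at the same rate to a matrix $G_\infty=I+O(\sigma)$. Uniformly over the cube, and up to positive scalars,
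$$G_\infty^{-1}A[\Phi^j(a)]G_\infty=A^*[a]+O(2^{-2^j}).\tag{7}$$

**Step 5: The code.** Use $\ell_1$ operator norms. Let $S_x$ be the one-hot transition matrix of $T$ on $x$, so $\|S_x\|=1$.

Every map on $d$ states is a product of permutations and the map that sends state 1 to state 2 and fixes the rest. The matrix of the latter is within $m^{-j}$ of $\Delta^{-j}V_{21}$. Hence there is a word $w_{x,t}$, beginning with $x$, such that
$$|w_{x,t}|\le L_t=O(\log(t+2)),\qquad\|A^*[w_{x,t}]-S_x\|\le\frac1{100t^2}.$$
We may take $L_t\ge\log(t+2)$.

Let $j$ be least with $2^j\ge C_3L_t$, where $C_3$ is a large constant, and define
$$\mathrm{enc}_t(x)=\Phi^j(w_{x,t}).$$
This word begins with $x$. Its length is at most $L_t\max_a|\Phi(a)|^j$, which is polylogarithmic in $t$.

Multiplying at most $L_t$ instances of (7) gives an error of at most $e^{O(L_t)}2^{-2^j}\le1/(100t^2)$. Up to a positive scalar, therefore,
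$$\big\|G_\infty^{-1}A[\mathrm{enc}_t(x)]G_\infty-S_x\big\|\le\frac1{50t^2}.$$
The error accumulated over any number of blocks is at most
$$\prod_{t\ge1}\Big(1+\frac1{50t^2}\Big)-1<0.04.$$

At the start of each block, the rescaled hidden state is thus within $0.04+O(\sigma)$ of the basis vector for the current state of $T$. The block's first symbol is $x_t$, whose readouts are within $O(\sigma)$ of the one-hot output tables. For sufficiently small $\sigma$, both maximizers are unique and correct. ∎
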